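# Distribution-Free Learning of Smoothed Sums of Threshold and Parity Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f=c_0+\sum_{i=1}^s c_iy_i$, where $y_1,\dots,y_s:\{0,1\}^n\to\{0,1\}$ are the gates of an unknown circuit of threshold and parity gates, of any depth and fan-in. Sparse polynomials and one-hidden-layer threshold networks are cases of depth one. We show that once the coefficients $c_i$ are slightly perturbed at random, $f$ can be learned from random examples under *every* distribution in time polynomial in $n$ and $s$. The circuit itself is arbitrary. For sparse polynomials the previous guarantee was $\mathrm{poly}(n,2^s)$ time under the uniform distribution. For this class we also give a polynomial-time online learner that makes $n+O(s^2)$ mistakes. Our algorithms read about $s^2\log s$ bits of each label, and we show that $s^{1-\gamma}$ bits do not suffice under a subexponential LWE assumption.

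As an application, we sketch weighted hypergraphs with hyperedges of any size from cuts drawn from any distribution.

## 1 Introduction

A sparse polynomial on the Boolean cube is a weighted sum of a few parities. A one-hidden-layer threshold network is a weighted sum of a few halfspaces. A single parity or halfspace can be learned under any distribution, by Gaussian elimination or linear programming. Their sums, however, express logarithmic juntas and decision trees, which are not learnable in polynomial time if LWE is subexponentially hard [2].

Kocaoglu, Shanmugam, Dimakis and Klivans [1] found that smoothing [3] the coefficients helps. They reconstruct a perturbed $s$-sparse polynomial from uniform examples in time $\mathrm{poly}(n,2^s)$. Their algorithm waits for the maximum value to recur, which can take $2^s$ examples. We show that the same perturbation gives polynomial time, for all distributions and for a much larger class of functions. Our main result is the following.

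**Theorem 1.** *Let $c_1,\dots,c_s$ be independent random variables with densities at most $1/\sigma$, where $\sigma\le1$. With probability at least $1-\delta$ over $c$, the following holds for every circuit $y_1,\dots,y_s$ of threshold and parity gates, every $c_0$, and every distribution $\mathcal D$ on $\{0,1\}^n$.*

*Given $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$ random examples of $f=c_0+\sum_ic_iy_i$, with labels accurate to $O(s^2\log s+\log\frac1{\sigma\delta\tau})$ binary places, a polynomial-time algorithm outputs, with probability at least $1-\delta$, a polynomial-time hypothesis $h$ such that*
$$\Pr_{x\sim\mathcal D}\big[\,|h(x)-f(x)|>\tau\,\big]\le\epsilon .$$
*The circuit may also contain $\mathrm{MOD}_p$ gates for $p$ in any fixed finite set of primes.*

No margin, independence or non-degeneracy of the gates is assumed. Every gate must receive a perturbed coefficient, although its coefficient before perturbation may be zero. The hypothesis is improper.

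For sparse polynomials the examples may even be chosen by an adaptive adversary.

**Theorem 2.** *For coefficients and labels as in Theorem 1, a deterministic online algorithm predicts every sum of $s$ parities of the inputs to within $\tau$ on all but $n+O(s^2)$ rounds. It takes polynomial time per round.*

Both theorems allow adversarial label noise of size $\sigma\delta\tau\,2^{-O(s^2\log s)}$. The separation condition in the noisy theorem of [1] likewise requires exponentially small noise for bounded coefficients. Some requirement of this kind is unavoidable.

**Theorem 3 (informal).** *Under the LWE assumption of [2], for no $\gamma>0$ does Theorem 1 hold with label noise $2^{-s^{1-\gamma}}$. This is so even for sums of conjunctions with coefficients uniform in $[-1,1]$.*

The formal statement is in Section 7.6.

### 1.1 Approach and Related Work

Compressed sensing recovers sparse polynomials from few uniform examples, but in time exponential in $n$ when the degree is unbounded [4]. To our knowledge, [1] has remained the best bound for perturbed coefficients. Other smoothed analyses of learning perturb the inputs or their distribution [5, 6]. The polynomial-time algorithms of [7, 8] for one-hidden-layer ReLU networks assume Gaussian inputs. Under arbitrary distributions, the best bound we know for worst-case intersections of two halfspaces is $2^{\tilde O(\sqrt n)}$ [9]. Daniely, Srebro and Vardi [10] prove hardness for networks with smoothed parameters. Their networks apply a ReLU at the output, whereas our output is linear.

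Our first step uses lattice reduction [11] to find the linear span $V$ of the gates on the sample. This is a version of the orthogonal lattice attack of Nguyen and Stern on the hidden subset sum problem [12]. See [13, 14] for related uses in learning. Coron and Gini [15, 16] go on to recover the hidden Boolean vectors when these are uniformly random, using quadratic equations or independent component analysis. That route is closed to us. Under an arbitrary distribution $V$ may contain exponentially many Boolean vectors, and the gates need not be identifiable.

Our contribution is a way to *predict all the gates without finding any of them*. The quadratic identities that hold on the sample can be computed in any basis of $V$, and they include $y_i^2=y_i$ for each unknown gate. We use this in two ways.

- For parity gates, the identities give a map that contracts in the $2$-adic metric. Iterating it turns a prediction modulo $2$ into an exact one.
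- For threshold gates, they give a convex body on which every unknown gate lies in $[0,1]$. Maximizing a learned linear objective over this body evaluates all the halfspaces together.

When either attempt fails, it yields a smaller lattice that still contains the gates in question. This lets the two procedures be interleaved to any depth.

The contraction adapts the classical lifting of idempotents, familiar from modulus amplification [17]. The convex body is essentially the first theta body of the sample [18]. Training an objective against a relaxation is an idea from structured prediction [19], and learning with the ellipsoid method appears in [20].

## 2 Definitions

Fix a finite set $\mathcal P$ of primes containing $2$.

**Definition 1.** A *circuit* is a sequence of functions $y_1,\dots,y_s:\{0,1\}^n\to\{0,1\}$. Each $y_i$ is specified by an affine function $\lambda_i$ of $(x,y_1,\dots,y_{i-1})$ and has one of two forms.

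- A *threshold gate* is $y_i=\mathbb 1[\lambda_i>0]$, where $\lambda_i$ has real coefficients.
- A $\mathrm{MOD}_p$ *gate* is $y_i=\mathbb 1[p\nmid\lambda_i]$, where $p\in\mathcal P$ and $\lambda_i$ has integer coefficients.

The *pattern* of $x$ is $\pi(x)=(1,y_1(x),\dots,y_s(x))$.

The target $f=c_0+\sum_ic_iy_i$ is a linear function of the pattern. A $\pm1$-valued parity equals $1-2y$ for a $\mathrm{MOD}_2$ gate $y$, so the polynomials of [1] have this form.

**Definition 2.** The vector $c=(c_1,\dots,c_s)$ is *$(H,\mu)$-separated* if $|\langle b,c\rangle|>\mu$ for every nonzero $b\in\mathbb Z^s$ with $\|b\|_\infty\le H$.

The separation used in [1] is the case $H=1$. Throughout, we set
$$\Delta=(s+1)!,\qquad H=2^{s+2}(s+2)^2\Delta .$$
Every minor of a matrix of patterns has absolute value at most $\Delta$.

**Definition 3.** Let $\nu>0$ be rational with $2H\nu\le1$. An instance is *$\nu$-admissible* if $c$ is $(H,2H\nu)$-separated and every example $(x,\ell)$ has a rational label with $|\ell-f(x)|\le\nu$.

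The label errors may be adversarial. The learner is given $s$ and $\nu$. Polynomial time means polynomial in $s$ and the total bit length of the input.

## 3 Problem Setting

Fix examples $(x_j,\ell_j)$, $j\in[m]$. We identify each gate with its vector of values in $\{0,1\}^m$, and multiply vectors coordinatewise. Let
$$V=\mathrm{span}_{\mathbb Q}\{\mathbf 1,y_1,\dots,y_s\},\qquad \Lambda_0=V\cap\mathbb Z^m,$$
$$U=2^{s+1}m,\qquad N=n+1+(|\mathcal P|+1)s(s+1).$$

A deterministic program is *short* if its length and running time are $\mathrm{poly}(n,s,\log m)$. Such a program cannot store a large sample. Our goal is a short program that maps each $x_j$ to the $j$-th coordinates of a basis of $V$.

We use the following known algorithms.

**Theorem 4.**

*(a) [11, 21] Bases, intersections and membership certificates for rational lattices, and the integer points of a rational subspace, are computable in polynomial time. So is an LLL-reduced basis $b_1,\dots,b_k$. It satisfies $\|b_i\|\le2^{(j-1)/2}\|b_j^*\|$ for $i\le j$, where the $b_j^*$ are the Gram–Schmidt vectors.*

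*(b) [22, 23] Let $\mathcal K$ consist of the positive semidefinite matrices in a rational affine space $\mathcal A$ whose trace is at most a given bound. Suppose we are given a rational $Z_0$ and two rational radii such that $\mathcal K$ lies between the corresponding balls of $\mathcal A$ about $Z_0$. For any rational linear objective and rational $\eta>0$, a deterministic polynomial-time algorithm finds a rational point of $\mathcal K$ whose value is within $\eta$ of the maximum.*

*(c) [22, Theorem 3.2.1] Given $D\ge2$ and rational $\rho\in(0,1)$, the ellipsoid method proposes points $M_t\in\mathbb Q^D$ of bit length $\mathrm{poly}(D,\log\frac1\rho)$ and receives a nonzero rational vector $G_t$ after each. Each round takes polynomial time. After $\mathrm{poly}(D,\log\frac1\rho)$ rounds, the set*
$$\{M:\ \|M\|\le2,\ \langle M-M_t,G_t\rangle\ge0\text{ for all }t\}$$
*contains no ball of radius $\rho$.*

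Part (a) has a standard consequence.

**Lemma 1.** *Given a lattice $\Lambda$ of rank $k$ and a rational $\beta>0$, a polynomial-time procedure $\mathrm{Trim}(\Lambda,\beta)$ returns linearly independent vectors of $\Lambda$, each of length at most $2^{k/2}\beta$. Their integer span contains every vector of $\Lambda$ of length at most $\beta$.*

*Proof.* Take an LLL-reduced basis. Return $b_1,\dots,b_{k'}$, where $k'$ is the last index with $\|b_{k'}^*\|\le\beta$, or $k'=0$ if there is none. Theorem 4(a) bounds their lengths. A lattice vector whose last nonzero coordinate is the $j$-th has length at least $\|b_j^*\|$, which exceeds $\beta$ when $j>k'$. ∎

## 4 Algorithm and Guarantees

We first extract $V$ from the labels.

**Lemma 2.** *On a $\nu$-admissible instance, one can find in polynomial time indices $j_1,\dots,j_r$ with linearly independent patterns, and vectors $\zeta_j\in\mathbb Q^r$, such that*
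$$\pi(x_j)=\sum_{a=1}^r\zeta_j(a)\,\pi(x_{j_a})\qquad\text{for all }j\in[m].$$
*The columns of the matrix with rows $\zeta_j$ form a basis of $V$.*

*Proof.* See Section 7.1. ∎

We call $x_{j_1},\dots,x_{j_r}$ the *anchors*. The algorithm next builds up a supply of vectors in $V$ that it can compute from $x$.

A *feature matrix* is a matrix $F\in\mathbb Z^{m\times N}$ that has $\mathbf 1$ as a column and entries at most $U$ in absolute value. Write $\varphi_j$ for its rows. A vector $y\in V\cap\{0,1\}^m$ is

- a *threshold candidate* if $y(j)=\mathbb 1[\langle w,\varphi_j\rangle>0]$ for some $w\in\mathbb R^N$ and all $j$;
- a *$p$-candidate* if $y(j)=\mathbb 1[p\nmid\langle w,\varphi_j\rangle]$ for some $w\in\mathbb Z^N$ and all $j$.

A *capture* of a set $\mathcal Y$ of candidates has two parts:

1. Vectors $g_1,\dots,g_k\in\Lambda_0$, with $k\le s+1$ and entries at most $U$ in absolute value, whose integer span contains $\mathcal Y$.
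2. A short program that maps $\varphi_j$ to $(g_1(j),\dots,g_k(j))$ for every $j$.

The next two lemmas are the main technical statements. Neither assumes that the candidates span $V$.

**Lemma 3.** *Given $V$, $F$ and $p\in\mathcal P$, a capture of all $p$-candidates can be found in polynomial time.*

*Proof.* See Section 7.2. ∎

**Lemma 4.** *Given $V$ and $F$, a capture of all threshold candidates can be found in polynomial time.*

*Proof.* See Section 7.3. ∎

> **Algorithm 1: LearnGates**
>
> **Input:** $s$, $\nu$ and examples $(x_j,\ell_j)$, $j\in[m]$.
>
> 1. Compute $V$ and the anchors by Lemma 2. Set $\mathcal G=\emptyset$.
> 2. Repeat $s$ times:
>    - Let $F$ have as columns $\mathbf 1$, the $n$ input variables and the vectors of $\mathcal G$, padded with zero columns.
>    - Capture the threshold candidates and, for each $p\in\mathcal P$, the $p$-candidates.
>    - Add the resulting vectors to $\mathcal G$.
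> 3. Choose a basis $g_1,\dots,g_r$ of $V$ from $\mathcal G$. Compose the programs of Step 2 to obtain a program $x\mapsto\hat g(x)$ for this basis. Let $B=(g_a(j_b))_{a,b}$ and $\hat\zeta(x)=B^{-1}\hat g(x)$.
>
> **Output:** $h(x)=\sum_a\hat\zeta_a(x)\,\ell_{j_a}$.

**Theorem 5.** *For every $\nu$-admissible instance and every distribution $\mathcal D$, Algorithm 1 with $m=\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$ runs in polynomial time. With probability at least $1-\delta$ its output satisfies $\Pr_{\mathcal D}[|h-f|>H\nu]\le\epsilon$.*

*Proof.* See Section 7.4. ∎

*Smoothed Analysis Setting.* Fix a nonzero integer vector $b$, and condition on all coefficients except one with $b_i\ne0$. This gives $\Pr[|\langle b,c\rangle|\le\mu]\le2\mu/\sigma$. By a union bound, $c$ is $(H,\mu)$-separated with probability at least $1-\delta$ for
$$\mu=\frac{\sigma\delta}{2(2H+1)^s}.$$
Take $\nu$ to be the largest power of two not exceeding $\min(\mu,\tau)/(2H)$. Since $\log H=O(s\log s)$, Theorem 5 implies Theorem 1.

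*Recovering the Parities.* Suppose $\mathcal D$ is uniform and $f=\sum_ic_i\chi_{S_i}$ with $|c_i|\le1$. Clipping $h$ to $[-s,s]$ gives $\|h-f\|_2\le\tau+2s\sqrt\epsilon$. With probability at least $1-\delta$, every $|c_i|$ is at least $\sigma\delta/(2s)$. For inverse-polynomial $\tau$ and $\epsilon$, the sets $S_i$ are therefore exactly the large Fourier coefficients of $h$. Since $h$ can be queried, the Kushilevitz–Mansour algorithm [24] finds them in time $\mathrm{poly}(n,s,1/(\sigma\delta))$.

## 5 An Application: Hypergraph Sketching

Consider a hypergraph with $n$ vertices, $s$ hyperedges and weights $c_e$. A cut is a vector $x\in\{0,1\}^n$, and its value is the total weight of the hyperedges on which $x$ is not constant. The sketching algorithm of [1] treats unit weights and uniform cuts. Its running time is exponential in the number of vertices covered by the hyperedges. Perturbed weights remove both this dependence and the uniformity assumption.

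**Theorem 6.** *Let the weights and the precision of the cut values be as in Theorem 1. Then the guarantee of Theorem 1 holds for the cut function of every hypergraph with $s$ hyperedges, of any sizes, under every distribution on cuts.*

*Proof.* Represent a cut by the $\binom n2$ bits $x_u\oplus x_v$. A hyperedge $e$ is cut exactly when $\sum_{\{u,v\}\subseteq e}(x_u\oplus x_v)>0$. This is a threshold gate in those bits, so Theorem 1 applies. ∎

The sketch answers cut queries but does not list the hyperedges. An arbitrary distribution on cuts need not determine them.

## 6 Conclusions

Perturbing only the output coefficients makes sums of threshold and parity gates learnable in polynomial time, whatever the circuit and the input distribution. The price is high-precision labels and an improper hypothesis. We have not optimized the polynomials.

Two questions remain. The precision needed lies between $s^{1-o(1)}$ and $O(s^2\log s)$ bits, and we do not know the right exponent. We also do not know whether smoothed sums of concepts from *every* efficiently learnable Boolean class are efficiently learnable.

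## 7 Appendices

### 7.1 Proof of Lemma 2

Process the examples in order, maintaining anchors with independent patterns. Let $J$ consist of the current anchors and the next example, so $|J|\le s+2$. Call $a\in\mathbb Z^J$ a *relation* if $\sum_ja_j\pi(x_j)=0$. Apply Trim with $\beta=2(s+2)\Delta$ to the lattice
$$\Big\{\Big(a,\ \nu^{-1}\sum_ja_j,\ \nu^{-1}\sum_ja_j\ell_j\Big):a\in\mathbb Z^J\Big\}.$$

Suppose a nonzero relation exists. By Cramer's rule there is one with $\|a\|_\infty\le\Delta$. It has $\sum_ja_j=0$ and $\sum_ja_jf(x_j)=0$, so $|\sum_ja_j\ell_j|\le(s+2)\Delta\nu$. Its lattice vector has length at most $\beta$, so Trim returns at least one vector.

Conversely, any returned vector has length at most $2^{(s+2)/2}\beta\le H/(s+2)$. Hence
$$\|a\|_1\le H,\qquad \Big|\sum_ja_j\Big|\le H\nu<1,\qquad \Big|\sum_ja_j\ell_j\Big|\le H\nu .$$
Thus $\sum_ja_j=0$, and $\sum_ja_j\pi(x_j)=(0,b)$ for an integer vector $b$ with $\|b\|_\infty\le H$. Moreover,
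$$|\langle b,c\rangle|=\Big|\sum_ja_jf(x_j)\Big|\le\Big|\sum_ja_j\ell_j\Big|+\nu\|a\|_1\le2H\nu .$$
Separation forces $b=0$, so $a$ is a relation.

If Trim returns nothing, the new example becomes an anchor. Otherwise the relation has a nonzero coefficient on the new example, because the anchors are independent, and it gives $\zeta_j$.

The matrix of all patterns is the matrix with rows $\zeta_j$ times the matrix of anchor patterns. The latter has full row rank $r$, which proves the last claim. ∎

### 7.2 Proof of Lemma 3

Let $\Gamma$ be the lattice generated by $p\mathbb Z^m$ and all products of $p-1$ columns of $F$, with repetition allowed. By Fermat's little theorem, a $p$-candidate is congruent to $(Fw)^{p-1}$ modulo $p$. It therefore lies in $\Gamma$.

Start with $\Lambda=\Lambda_0$ and repeat the following.

1. Let $g_1,\dots,g_k$ be the output of $\mathrm{Trim}(\Lambda,m)$, and replace $\Lambda$ by their integer span. Each $g_a$ has length at most $U$.
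2. Let $\Lambda^{[p]}$ be the lattice generated by the powers $g_a^p$ and all vectors $p\,g_{a_1}\cdots g_{a_p}$.
3. If $\Lambda\subseteq\Gamma\cap\Lambda^{[p]}$, stop. Otherwise replace $\Lambda$ by $\Lambda\cap\Gamma\cap\Lambda^{[p]}$.

*No candidate is lost.* A candidate $y\in\Lambda$ has length at most $\sqrt m$, so it survives Step 1. Write $y=\sum_a\theta_ag_a$ with integers $\theta_a$. Since $y$ is Boolean, $y=(\sum_a\theta_ag_a)^p$. All multinomial coefficients other than those of the pure powers are divisible by $p$. Hence $y\in\Lambda^{[p]}$, and $y$ survives Step 3.

*Termination.* The lattices obtained after Step 1 strictly decrease. So each iteration lowers the rank or at least doubles the covolume. These are integer lattices with bases of length at most $U$, so their covolumes lie in $[1,U^{s+1}]$. There are therefore $O(s^2\log U)$ iterations. Step 1 resets the bit lengths, so each takes polynomial time.

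*The program.* Put $z_j=(g_1(j),\dots,g_k(j))$ for the final basis. Since each $g_a$ lies in $\Gamma$, we can compute an integer polynomial map $A$, homogeneous of degree $p-1$, with
$$A(\varphi_j)\equiv z_j\pmod p\qquad\text{for all }j.\tag{1}$$
Since each $g_a$ lies in $\Lambda^{[p]}$, we can compute a map $Q:\mathbb Z^k\to\mathbb Z^k$ with
$$Q(z_j)=z_j\qquad\text{for all }j,\tag{2}$$
whose coordinates are integer combinations of the polynomials $u_a^p$ and $p\,u_{a_1}\cdots u_{a_p}$. For $t\ge1$, the value of each of these polynomials modulo $p^{t+1}$ depends only on $u$ modulo $p^t$. Hence
$$u\equiv z\pmod{p^t}\quad\Longrightarrow\quad Q(u)\equiv Q(z)\pmod{p^{t+1}}.\tag{3}$$

Let $\kappa$ be least with $p^\kappa>2HU$. On input $\varphi$, the program sets $u=A(\varphi)$ and repeats $u\leftarrow Q(u)\bmod p^\kappa$ a total of $\kappa$ times. It returns the residues of least absolute value. By (1)–(3), it returns $z_j$ on input $\varphi_j$.

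The program needs only the coefficients of $A$ modulo $p$ and those of $Q$ modulo $p^\kappa$. Since $p$ is a constant, it is short. ∎

### 7.3 Proof of Lemma 4

We maintain a lattice $\Lambda\subseteq\Lambda_0$ containing all threshold candidates, starting from $\Lambda_0$. Each iteration either finds a capture or lowers the rank. The vector $\mathbf 1$ is a candidate, so the rank stays positive, and one of the first $s+1$ iterations succeeds.

An iteration begins by replacing $\Lambda$ with the integer span of the output $g_1,\dots,g_k$ of $\mathrm{Trim}(\Lambda,m)$. As before, this loses no candidate and each $g_a$ has length at most $U$. The vectors $z_j=(g_1(j),\dots,g_k(j))$ span $\mathbb Q^k$.

*Step 1: bounded witnesses.* Put $W=(NU)^{N+1}$. For every candidate $y$ there are $\theta\in\mathbb Z^k$ and $w\in\mathbb Q^N$ with $\|\theta\|_1,\|w\|_1\le W$ and
$$\langle\theta,z_j\rangle=y(j),\qquad(2y(j)-1)\langle w,\varphi_j\rangle\ge1\qquad\text{for all }j.\tag{4}$$

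Indeed, $\theta$ is the coordinate vector of $y$. Cramer's rule bounds it, since $k\le N$. The inequalities for $w$ are feasible: take the weights defining $y$, slightly lower the weight of the constant feature, and rescale. A feasible system of integer inequalities has a solution whose coordinates are ratios of subdeterminants of the system. These are at most $N!\,U^N$ in absolute value.

Write $o$ for the coordinate vector of $\mathbf 1$. Thus $\langle o,z_j\rangle=1$ for all $j$.

*Step 2: a convex body.* Let $\mathcal M$ be the real span of the matrices $z_jz_j^{\mathsf T}$, and define
$$\mathcal K=\{Z\in\mathcal M:\ Z\succeq0,\ o^{\mathsf T}Zo=1,\ \operatorname{tr}Z\le2kU^2\},\qquad K=\{Zo:Z\in\mathcal K\}.$$
Taking $Z=z_jz_j^{\mathsf T}$ shows that $z_j\in K$.

Let $\theta$ be the coordinate vector of any Boolean vector in $\Lambda$. The identity $\theta^{\mathsf T}Z\theta=\theta^{\mathsf T}Zo$ holds for every $Z=z_jz_j^{\mathsf T}$, and hence on all of $\mathcal M$. So $\langle\theta,Zo\rangle\ge0$ on $\mathcal K$. The same argument applies to $o-\theta$, which gives
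$$0\le\langle\theta,u\rangle\le1\qquad\text{for all }u\in K.\tag{5}$$

The body is described by $o$ and at most $k^2$ of the $z_j$. To optimize over it, let $Z_0$ be the average of $z_jz_j^{\mathsf T}$ over $k$ independent vectors $z_j$. Then $kZ_0$ is a positive definite integer matrix of trace at most $k^2U^2$. Its determinant is at least $1$, so the least eigenvalue of $Z_0$ is at least $(kU)^{-2k}$.

Consequently, within $\{Z\in\mathcal M:o^{\mathsf T}Zo=1\}$, the set $\mathcal K$ lies between the Frobenius balls about $Z_0$ of radii $(kU)^{-2k}$ and $4kU^2$. Theorem 4(b) applies.

*Step 3: searching for a predictor.* Set
$$D=kN,\quad T=2(2^{k+1}W)^k,\quad \eta=\frac1{2T(D+1)W^2},\quad R=3kNU^3W .$$
A matrix $M\in\mathbb Q^{k\times N}$ defines the following program. On input $\varphi$, find $u\in K$ that maximizes $\langle M\varphi,u\rangle$ to within $\eta$, and round each coordinate of $u$ to the nearest integer.

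Run the ellipsoid method over these matrices with $\rho=\eta/R$. For a proposal $M_t$, let $u_j$ be the point that the program finds on input $\varphi_j$. If $\|z_j-u_j\|_\infty<1/2$ for all $j$, we have a capture. Its program is short, because $M_t$, $\eta$ and the description of $K$ have bit length $\mathrm{poly}(n,s,\log m)$.

Otherwise choose a failing index $j=j(t)$ and return
$$G_t=e_t\varphi_j^{\mathsf T},\qquad\text{where } e_t=z_j-u_j .$$
Then $\|e_t\|\ge1/2$ and $0<\|G_t\|\le R$. Since $z_j\in K$ and $u_j$ is nearly optimal,
$$\langle M_t,G_t\rangle=\langle M_t\varphi_j,\,z_j-u_j\rangle\le\eta.\tag{6}$$

*Step 4: what a failed search reveals.* Suppose every proposal fails. We claim that the convex hull of the $G_t$ contains a point of norm at most $2\eta$.

If not, some $M^*$ of norm $1$ has $\langle M^*,G_t\rangle>2\eta$ for all $t$. Every $M$ within distance $\rho$ of $M^*$ then has $\|M\|\le2$ and $\langle M,G_t\rangle>\eta\ge\langle M_t,G_t\rangle$, by (6). This contradicts Theorem 4(c).

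By linear programming and Carathéodory's theorem, we can therefore find convex weights $\alpha_t$, at most $D+1$ of them nonzero, such that every entry of $\sum_t\alpha_tG_t$ is at most $2\eta$ in absolute value. Let $e$ be the vector $e_t$ of largest weight.

Take any candidate $y$, with $\theta$ and $w$ as in (4). For $j=j(t)$ we have $\langle\theta,e_t\rangle=y(j)-\langle\theta,u_j\rangle$. By (5), this is nonnegative if $y(j)=1$ and nonpositive if $y(j)=0$. Together with (4), this gives
$$\theta^{\mathsf T}G_tw=\langle\theta,e_t\rangle\langle w,\varphi_j\rangle\ge|\langle\theta,e_t\rangle| .$$
Summing with the weights $\alpha_t$,
$$\frac{|\langle\theta,e\rangle|}{D+1}\le\theta^{\mathsf T}\Big(\sum_t\alpha_tG_t\Big)w\le2\eta W^2 .$$
Thus $T|\langle\theta,e\rangle|\le1$ for every candidate, with the same known vector $e$.

*Step 5: lowering the rank.* Apply Trim with $\beta=2W$ to the lattice
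$$\{(\theta,\ T\langle\theta,e\rangle):\theta\in\mathbb Z^k\}.$$
Each candidate gives a vector of length at most $2W$, which therefore lies in the integer span of the output.

The covolume of this lattice is
$$\sqrt{1+T^2\|e\|^2}>T/2\ge(2^{k/2}\beta)^k .$$
By Hadamard's inequality, it does not contain $k$ independent vectors of length at most $2^{k/2}\beta$. So Trim returns fewer than $k$ vectors. The corresponding vectors $\sum_a\theta_ag_a$ generate a lattice of smaller rank that contains every candidate, and we continue with it. ∎

### 7.4 Proof of Theorem 5

Each round adds at most $(|\mathcal P|+1)(s+1)$ vectors with entries bounded by $U$, so $F$ is always a feature matrix.

We claim that after round $t$, the gates $y_1,\dots,y_t$ lie in the integer span of $\mathcal G$. Assume this for $t-1$. On the sample, $\lambda_t$ is then a linear combination of the columns of $F$, with integer coefficients if $y_t$ is a $\mathrm{MOD}_p$ gate. Hence $y_t$ is a candidate in round $t$, and Lemma 3 or Lemma 4 captures it.

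The vector $\mathbf 1$ is captured in the first round, so $\mathcal G$ spans $V$ at the end. By Lemma 2, every $g\in V$ satisfies $g(j)=\sum_b\zeta_j(b)g(j_b)$. Therefore $B$ is invertible and $\hat\zeta(x_j)=\zeta_j$ for all $j$.

The map $\hat\zeta$ is built from $O(s)$ short programs and the matrix $B$. On any input, each of those programs returns either residues modulo $p^\kappa$ or a rounded point of a body $K$. So intermediate values have polynomial bit length, and $\hat\zeta$ is short.

We finish with Occam's razor [25]. The anchors and the program $\hat\zeta$ together have a description of at most $L=\mathrm{poly}(n,s,\log m)$ bits. Call such a description *right at $x$* if
$$\pi(x)=\sum_a\hat\zeta_a(x)\,\pi(x_{j_a}).\tag{7}$$
This property does not involve the labels, and our description is right on the whole sample.

The probability that some description is right on the whole sample but wrong on more than an $\epsilon$ fraction of $\mathcal D$ is at most $2^{L+1}e^{-\epsilon m}$. This is at most $\delta$ for some $m=\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$.

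Whenever (7) holds, $f(x)=\sum_a\hat\zeta_a(x)f(x_{j_a})$. The anchor patterns are independent, so $|\hat\zeta_a(x)|\le\Delta$ by Cramer's rule. Hence
$$|h(x)-f(x)|\le(s+1)\Delta\nu\le(H-2)\nu.\tag{8}$$
This proves the theorem. ∎

### 7.5 Proof of Theorem 2

By Section 4, it suffices to treat a $\nu$-admissible instance and count the rounds with error above $H\nu$.

The learner keeps a list of examples, and predicts $0$ while the list is empty. Otherwise it applies Lemma 2 to the list, and then Lemma 3 with $p=2$ and features $\bar x=(1,x)$. All the gates and $\mathbf 1$ are $2$-candidates, so the resulting $g_1,\dots,g_k$ form a basis of $V$. The learner predicts with the hypothesis $h$ built from this basis as in Algorithm 1.

It stores the new example if $|h(x)-\ell|>(H-1)\nu$. Every round with error above $H\nu$ is stored, so it suffices to bound the length of the list.

Call $x$ *covered* if both of the following hold.

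1. $\pi(x)\pi(x)^{\mathsf T}$ lies in the linear span of the stored matrices $\pi(x_j)\pi(x_j)^{\mathsf T}$.
2. $(\pi(x),\bar x)$ lies in the subgroup of $\mathbb Z^{s+1}\times\mathbb F_2^{n+1}$ generated by the stored pairs.

*A covered input is never stored.* Since $g_a\in V$, there is a rational matrix $C$ with $z_j=C\pi(x_j)$ for all stored $j$. Put $z=C\pi(x)$.

By condition 2, there are integers $a_j$ with $z=\sum_ja_jz_j$ and $\bar x\equiv\sum_ja_j\bar x_j\pmod2$. The map $A$ in (1) is linear when $p=2$. So $z$ is integral and $A(\bar x)\equiv z\pmod2$.

The first coordinate of a pattern is $1$, so $Q(C\pi)-C\pi$ is a linear function of $\pi\pi^{\mathsf T}$. It vanishes on the stored examples by (2). Condition 1 then gives $Q(z)=z$.

Finally, $\pi(x)$ is a combination of the anchor patterns with a coefficient vector $\zeta$ satisfying $\|\zeta\|_\infty\le\Delta$. Thus $z=B\zeta$ and $\|z\|_\infty\le HU$. By (3), the program returns $z$. Hence (7) and (8) hold, and $x$ is not stored.

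*Counting.* Each stored example enlarges the span in condition 1 or the group in condition 2. The span grows at most $(s+1)^2$ times. When the group grows, so does its intersection with $\{0\}\times\mathbb F_2^{n+1}$ or its projection to $\mathbb Z^{s+1}$. The intersection grows at most $n+1$ times.

For the projection we argue as in [26]. Its rank increases at most $s+1$ times, each time multiplying the covolume by at most $\sqrt{s+1}$. Every other enlargement at least halves the covolume, which starts at $1$ and never falls below $1$. So the projection grows $O(s\log s)$ times, and the list has length $n+O(s^2)$. ∎

### 7.6 Limits on Noise: Proof of Theorem 3

Vardi [2] proves the following. If, for some $\beta\in(1/2,1)$, LWE in dimension $d$ with the parameters specified there has no $2^{O(d^\beta)}$-time distinguisher, then decision trees with at most as many leaves as variables cannot be PAC learned in polynomial time. This holds for improper learners, with error and failure probability $1/10$. It therefore suffices to prove the next statement.

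**Theorem 7.** *Fix $\gamma\in(0,1)$. Suppose that a $\mathrm{poly}(n,s)$-time algorithm has the following guarantee for all conjunctions $y_1,\dots,y_s$. With probability $0.99$ over independent uniform $c_i\in[-1,1]$, for every distribution and all label errors of size at most $2^{-s^{1-\gamma}}$, it outputs with probability $0.99$ a polynomial-time hypothesis $h$ with*
$$\Pr\Big[\,\Big|h-\sum_ic_iy_i\Big|>1/8\,\Big]\le1/10 .$$
*Then such decision trees are PAC learnable in polynomial time.*

*Proof.* Let $P$ be a tree on $d$ variables with at most $d$ leaves. Write $P=\sum_{i=1}^dt_i$ with disjoint conjunctions $t_i$, some of which may be unsatisfiable. Put $k=d^{\lceil2/\gamma\rceil}$ and $s=dk$, so that $s^{1-\gamma}\le k/d$.

Introduce new variables $\xi_{ia}$ for $i\le d$ and $a\le k$. Choose uniform bits $r_{ia}$, independent of $c$, and take the gates
$$y_{ia}(x,\xi)=t_i(x)\wedge[\xi_{ia}\ne r_{ia}].$$

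Lueker [27] shows that there is a constant $\alpha>0$ with the following property for large $k$. With probability at least $1-2^{-\alpha k}$, some subset of $k$ independent uniform variables in $[-1,1]$ sums to within $2^{-\alpha k}$ of $1/2$.

For each $i$, let $S_i$ index such a subset of $c_{i1},\dots,c_{ik}$, or let $S_i=\emptyset$ if none exists. Set $\xi^*_{ia}=r_{ia}\oplus\mathbb 1[a\in S_i]$. At most one $t_i$ holds at any $x$. So with probability $1-o(1)$, the function $f=\sum_{i,a}c_{ia}y_{ia}$ satisfies
$$|f(x,\xi^*)-P(x)/2|\le2^{-\alpha k}\le2^{-s^{1-\gamma}}\qquad\text{for all }x.$$

The pairs $((x,\xi^*),P(x)/2)$ are then valid noisy examples of $f$. The string $\xi^*$ is uniformly distributed, so a tree learner can produce these examples without knowing $c$ or $r$. It runs the assumed algorithm and outputs $\mathbb 1[h(x,\xi^*)>1/4]$. This hypothesis has error at most $1/10$ with probability at least $0.98-o(1)$. ∎
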